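\documentclass[11pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsfonts, amsmath, amssymb, url}
\newcommand{\ab}{{\mathbf a}}
\newcommand{\cb}{{\mathbf c}}
\newcommand{\gb}{{\mathbf g}}
\newcommand{\vb}{{\mathbf v}}
\newcommand{\wb}{{\mathbf w}}
\newcommand{\xb}{{\mathbf x}}
\newcommand{\yb}{{\mathbf y}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Exact Blind Support Tracking with Multiple Measurement Vectors: Sharp Limits on Sensors and Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive MUSIC tracks a time varying joint support exactly when fewer indices enter per frame than there are snapshots, provided that the sensing matrix and the initial support are known. This paper determines what can be done when \emph{neither} is known. Suppose that at most $k$ sources are active, at most $u$ enter and at most $u$ leave per frame, and a source that leaves does not return quickly. Each frame has $r<k$ snapshots, too few to span a $k$-dimensional signal subspace. We prove that all such trajectories can be tracked exactly if and only if $u<r$ and the number of sensors is at least $k+u\lceil (k-u)/(r-u)\rceil$. An algorithm of cubic cost per frame attains this bound for every sensing matrix with columns in general position. It also learns overcomplete dictionaries of arbitrary coherence at linear sparsity, for suitable trajectories from an asymptotically minimal number of samples. Finally, for Gaussian amplitudes and at least polylogarithmically many snapshots, we determine the worst-case amplification of noise power. It grows as a power of the source lifetime $k/u$, with exponent exactly $u/(r-u)$.
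\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{F}{ollowing} a sparse set of sources that switch on and off is a basic task in radar, multiple access communication and biomedical imaging. In the multiple measurement vector (MMV) formulation, an array of $m$ sensors observes the frames
\begin{equation}\label{eq:model}
B(t)=AX(t),\qquad t=1,\dots,T,
\end{equation}
where $A\in\mathbb{R}^{m\times n}$ has columns $\ab_j$ and $X(t)\in\mathbb{R}^{n\times r}$ holds $r$ snapshots. The set $S(t)$ of nonzero rows of $X(t)$ has at most $k$ elements and changes slowly. The difficult case is $r<k$, where a frame does not span the signal subspace $V(t)=R(A_{S(t)})$.

For $r=1$, Vaswani and Lu \cite{Vaswani2010} showed that the previous support weakens the conditions for sparse recovery, and many recursive and Bayesian trackers have followed \cite{Vaswani2016,Ziniel2013}. Kim, Lee and Ye \cite{Kim2011} asked what is gained from several snapshots. They found that compressive MUSIC \cite{Kim2012} tracks the support exactly, by linear algebra alone, as long as
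\begin{equation}\label{eq:kly}
|S(t)\setminus S(t-1)|\leq r-1 .
\end{equation}
Their tracker needs the initial support and, like the other methods above, the matrix $A$.

In applications, however, $A$ consists of lead fields, array responses or channel gains, and it is often no better known than the sources. It is therefore natural to ask how much of the diversity gain survives without $A$. In this \emph{blind} problem the indices carry no labels. The objects to be tracked are the subspaces $V(t)$, the times at which each source enters and leaves, and, where they are determined, the columns of $A$.

Two literatures are close to this question. In subspace tracking \cite{Balzano2018}, guarantees of arbitrarily accurate recovery such as \cite{Narayanamurthy2019} let the subspace rest for more than $k$ snapshots between changes. In dictionary learning, the deterministic identifiability theorems \cite{Georgiev2005,Aharon2006,Hillar2015} use at least $k$ samples with a common support. Efficient algorithms such as \cite{Awasthi2018,Novikov2022} use random or partly random supports and incoherent or restricted isometry dictionaries. In \eqref{eq:model} the support may change after every second snapshot, the changes may be adversarial, and $A$ may be arbitrarily coherent. We know of no earlier exact recovery result in this setting.

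This paper gives sharp answers. Let at most $u$ sources enter, and at most $u$ leave, per frame. For $1\leq u<r<k$ put
\begin{equation}\label{eq:mstar}
L=\left\lceil\frac{k-u}{r-u}\right\rceil,\qquad m_*=k+uL,\qquad \alpha=\frac{u}{r-u}.
\end{equation}
\begin{itemize}
\item With $m_*$ sensors, blind tracking is exact, provided that a source that leaves stays away for $L$ frames. No initial support is needed, and the cost is $O(m^3)$ per frame for any $n$ (Theorem~\ref{thm:track}).
\item With one sensor fewer, no algorithm succeeds on all such trajectories. If $u\geq r$, no number of sensors suffices (Theorem~\ref{thm:converse}). Thus \eqref{eq:kly}, which arose as a sufficient condition for one algorithm, is the information-theoretic limit of the blind problem.
\item The tracked subspaces reveal the columns of $A$ (Theorem~\ref{thm:calibrate}). For a sliding support, the number of samples asymptotically meets the parameter count of dictionary learning (Corollary~\ref{cor:samples}).
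\item For Gaussian amplitudes, the worst-case amplification of noise power is $r^{-1}(k/u)^{\alpha+o(1)}$. The proposed tracker attains this exponent, and no tracker improves it with any number of sensors (Theorems~\ref{thm:noise} and \ref{thm:exponent}).
\end{itemize}
When $u\leq r/2$ we have $m_*<2k$. In that range, the hypothesis on $A$ in \cite{Kim2011} already permits blind tracking.

The tracker rests on a simple observation: each arrival uses up one snapshot, and the surplus of $r-u$ snapshots per frame accumulates over time. The main work is to prove that nothing better exists. The sensor bound uses a deformation of the hyperplanes spanned by consecutive columns of $A$. The noise exponent uses a Hardy-type inequality for the scaling of matrices whose rows are supported on intervals.

Section~\ref{sec:review} recalls the calibrated theory. Section~\ref{sec:main} states the algorithms and theorems, Section~\ref{sec:examples} evaluates the bounds, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

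\subsection{Notations and Mathematical Preliminaries}

We write $R(G)$ for the range of a matrix $G$, $\|G\|$ for its spectral norm, and $\sigma_{\min}(G)$ for its smallest singular value. The submatrix $A_S$ consists of the columns indexed by $S$. The orthogonal projection on a subspace $U$ is $P_U$, and $d(U,U')=\|P_U-P_{U'}\|$.

A \emph{window} $W$ is a set of consecutive frames in $\{1,\dots,T\}$. We put $S(W)=\bigcup_{t\in W}S(t)$ and $B_W=[B(t)]_{t\in W}$. The matrix $X_W$ consists of the rows of $[X(t)]_{t\in W}$ indexed by $S(W)$, so that $B_W=A_{S(W)}X_W$. The \emph{amplitudes} are the entries of the rows $S(t)$ of $X(t)$. ``Almost all'' refers to Lebesgue measure, so it covers every joint density, however correlated.

\begin{definition}
${\rm spark}(A)$ is the size of a smallest dependent set of columns of $A$. The columns are in \emph{general position} if every set of at most $m$ of them is independent.
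\end{definition}

\begin{definition}
The supports form a \emph{$(k,u)$-trajectory} if, for all $t$,
$$|S(t)|\leq k,\qquad |S(t)\setminus S(t-1)|\leq u,\qquad |S(t-1)\setminus S(t)|\leq u .$$
A \emph{pause} of a source is a maximal run of inactive frames between two of its active frames. The \emph{sliding trajectory} is $S(t)=\{(t-1)u+1,\dots,(t-1)u+k\}$, with $u\leq k$ and $n=(T-1)u+k$. It has no pauses.
\end{definition}

\section{Support Tracking with a Known Sensing Matrix: A Review}
\label{sec:review}

Let $B=AX$, where $X$ has row support $S$ of size $k$. If ${\rm rank}(B)=k$ and ${\rm spark}(A)>k+1$, the MUSIC criterion \cite{Schmidt1986,Feng1997} reads
\begin{equation}\label{eq:music}
j\in S\iff \ab_j\in R(B).
\end{equation}
If the rank is $r<k$, then $R(B)$ is a proper subspace of $R(A_S)$ and \eqref{eq:music} fails. Compressive MUSIC \cite{Kim2012} and subspace-augmented MUSIC \cite{Lee2012} repair this with $k-r$ known indices $I\subset S$. When every $r$ nonzero rows of $X$ are independent, $R([B~A_I])=R(A_S)$, and \eqref{eq:music} applies to the augmented matrix. In a dynamic problem the previous support supplies these indices, after its obsolete elements have been deleted.

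\begin{theorem}[\cite{Kim2011}]
Let $r\leq|S(t)|\leq k$ and ${\rm spark}(A)>2k$, and let every $r$ nonzero rows of each $X(t)$ be independent. Under \eqref{eq:kly}, all supports can be computed recursively from the data, $A$ and $S(1)$.
\end{theorem}

Both the deletion and the addition step test individual columns $\ab_j$, so neither is available in the blind problem. We instead pool frames and intersect the resulting subspaces. Intersecting subspaces to isolate columns is an established idea in dictionary learning \cite{Georgiev2005,Aharon2006,Novikov2022}, and differences between activity intervals have been used to separate overlapping data packets \cite{Zhou2017}. The question here is when the subspaces can be obtained at all, given that none of them is ever spanned by its own samples.

\section{Blind Support Tracking}
\label{sec:main}

Except in Theorem~\ref{thm:converse}, we assume $1\leq u<r<k$, so that $L\geq2$. The tracker knows the bounds $k$ and $u$.

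\subsection{Noiseless Cases}

Call a frame $t$ \emph{interior} if $L\leq t\leq T-L+1$. The tracker has three steps.
\begin{itemize}
\item {\bf [Pooling]} For each window $W$ of $L$ frames, compute $R(B_W)$.
\item {\bf [Intersection]} For each interior $t$, let $\hat V(t)$ be the intersection of $R(B_W)$ over the $L$ windows that contain $t$.
\item {\bf [Counting]} For interior $s\leq t$, as required, let $\mu(s,t)=\dim\big(\hat V(s)\cap\dots\cap\hat V(t)\big)$.
\end{itemize}
The subspace $\hat V(t)$ is available at time $t+L-1$. For $m\geq m_*$ it costs $O(m^3)$ operations, because $rL\leq 2m$.

Let $\bar S(t)$ consist of $S(t)$ and the sources that are, at time $t$, in a pause shorter than $L$ frames. If there are no such pauses, then $\bar S(t)=S(t)$.

\begin{theorem}\label{thm:track}
Consider any $(k,u)$-trajectory. Suppose that the columns of $A$ active within any $L+1$ consecutive frames are independent, as is the case when $m\geq m_*$ and the columns are in general position. Then, for almost all amplitudes and all interior $s\leq t$,
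$$\hat V(t)=R(A_{\bar S(t)}),\qquad \mu(s,t)=|\bar S(s)\cap\dots\cap\bar S(t)| .$$
In particular, if all pauses last at least $L$ frames, then $\hat V(t)=V(t)$. In that case, for interior $s-1$ and $t+1$, the number of sources that enter at frame $s$ and stay exactly through frame $t$ is
\begin{equation}\label{eq:barcode}
\mu(s,t)-\mu(s-1,t)-\mu(s,t+1)+\mu(s-1,t+1).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

Each $\hat V(t)$ depends on only $2L-1$ frames, so errors cannot propagate. Some restriction on pauses is unavoidable. For example, let one of $k$ otherwise permanent sources pause at a single frame $t$, with $r<k-1$. Then any hyperplane of their span that contains $R(B(t))$ could be $V(t)$.

Theorem~\ref{thm:track} is also a sampling theorem for moving subspaces. Let $V(t)$ be any $k$-dimensional subspaces with $\dim(V(t)\cap V(t+1))=k-u$ and $\dim(V(t)+\dots+V(t+L))=k+uL$. The interval decomposition of zigzag modules \cite{Carlsson2010} provides a matrix $A$ and a trajectory without pauses that represent them, and the theorem applies. Formula \eqref{eq:barcode} is the usual way of counting such intervals.

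We next show that $m_*$ cannot be reduced, even by a tracker that is told the supports and has unlimited computing power.

\begin{theorem}\label{thm:converse}
Let $m>k>r$ and $1\leq u\leq k$.
\begin{itemize}
\item[(a)] Suppose that $u\geq r$, or that $u<r$ and $m<m_*$. Consider the sliding trajectory and any window $J$ of $\max\{1,\lfloor (m-k)/u\rfloor\}$ frames. Then every measurable function of $B(1),\dots,B(T)$ differs from $(V(t))_{t\in J}$ for almost all $A$ and amplitudes.
\item[(b)] Consider any two trajectories in which every frame contains at least $r$ previously unused sources. If a measurable test identifies the first for almost all $A$ and amplitudes, then it misidentifies the second for almost all $A$ and amplitudes.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

By (b), not even the number of active sources can be found with certainty once \eqref{eq:kly} is violated in this way. For long lifetimes, the threshold $m\geq m_*$ becomes $u/r\leq 1-k/m$. This has the same form as the outlier threshold of Hardt and Moitra \cite{Hardt2013} for recovering a fixed subspace. Their barrier is computational, whereas the present one is information-theoretic.

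\subsection{Recovery of the Sensing Matrix}

The following procedure extracts individual sources from the tracked subspaces. For each interior $t$, start with $F=\{0\}$ and repeat two steps until $F=\hat V(t)$.
\begin{itemize}
\item {\bf [Refinement]} Set $U=\hat V(t)$. For each interior $s$ in turn, replace $U$ by $U\cap\hat V(s)$ unless this intersection is contained in $F$.
\item {\bf [Output]} Output $U$ and $\dim(F+U)-\dim F$, and replace $F$ by $F+U$.
\end{itemize}
For a source $j$ that occurs in some interior $\bar S(t)$, let $C_j$ be the intersection of all interior $\bar S(t)$ that contain $j$.

\begin{theorem}\label{thm:calibrate}
In the setting of Theorem~\ref{thm:track}, suppose also that the columns indexed by $\bar S(s)\cup\bar S(t)$ are independent for all interior $s,t$. Then the procedure determines the interior sets $\bar S(t)$, up to one common relabeling of the sources, and all the subspaces $R(A_{C_j})$. If $C_j=\{j\}$ for all these sources, it determines their columns and every interior $X(t)$, up to permutation and scaling. Short pauses are then recovered as well.
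\end{theorem}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

Without short pauses, the additional hypothesis follows from ${\rm spark}(A)>2k$. A condition such as $C_j=\{j\}$ is needed: if source $i$ is active whenever $j$ is, then $\ab_j$ can be replaced by $\ab_j+c\,\ab_i$.

Identifying a generic dictionary from $N$ samples of sparsity $k$ requires $Nm\geq n(m-1)+Nk$, by comparing dimensions. That is, $N\geq n(m-1)/(m-k)$. Tracking attains this count when $n\gg m$.

\begin{corollary}\label{cor:samples}
Let $n\geq m>k$, and let $r=(m-1)/(m-k)$ be an integer with $2\leq r<k$. Let $S(t)=\{t,\dots,t+k-1\}$ modulo $n$. Then every $A$ with columns in general position is recovered up to permutation and scaling, in polynomial time and for almost all amplitudes, from at most $(n+2m)(m-1)/(m-k)$ snapshots.
\end{corollary}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

\subsection{Noisy Cases}

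Now let $Y(t)=AX(t)+N(t)$, where the noise is bounded but otherwise arbitrary. Fix a window length $\ell\geq L$ and a stride $\Delta\geq1$, and put $h=1+\lceil(\ell-1)/\Delta\rceil$. We assume that
\begin{equation}\label{eq:kappa}
\|\cb\|\leq\|A_{S(W)}\cb\|\leq\kappa\|\cb\|\quad\text{for all $\cb$ and all windows with } |W|\leq \ell+\Delta,
\end{equation}
and that $\|N_W\|\leq\epsilon$ whenever $|W|=\ell$. For $\ell\leq t\leq T-\ell+1$, choose windows $W_1,\dots,W_h$ of length $\ell$, from the one ending at $t$ to the one starting at $t$, with consecutive shifts of at most $\Delta$.
\begin{itemize}
\item {\bf [Pooling]} Let $\hat P_i$ project on the left singular vectors of $Y_{W_i}$ with singular value greater than $\epsilon$.
\item {\bf [Intersection]} Let $\hat V(t)$ be spanned by the eigenvectors of $\sum_{i}(I-\hat P_i)$ with eigenvalue at most $1/(36\kappa^2h)$.
\end{itemize}
Put $S^\circ(t)=\bigcap_iS(W_i)$. This set equals $S(t)$ if all pauses last at least $2\ell$ frames. For $\ell=L$ and $\Delta=1$ it equals $\bar S(t)$, and \eqref{eq:kappa} then involves at most $m_*$ columns at a time.

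\begin{theorem}\label{thm:noise}
Consider a $(k,u)$-trajectory, assume \eqref{eq:kappa}, and let $\sigma=\min_{|W|=\ell}\sigma_{\min}(X_W)$. If $\sigma>12\kappa h\epsilon$, then
\begin{equation}\label{eq:error}
\dim\hat V(t)=|S^\circ(t)|,\qquad d\big(\hat V(t),R(A_{S^\circ(t)})\big)\leq \frac{12\kappa h\epsilon}{\sigma}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~D.
\end{IEEEproof}

The same intersection step, applied to $\hat V(s),\dots,\hat V(t)$, multiplies the error bound by $6\kappa(t-s+1)$. The count $\mu(s,t)$ remains exact while the resulting bound is below one.

It remains to determine $\sigma$, and to decide whether the factor $1/\sigma$ is a defect of the algorithm. With Gaussian amplitudes, every row of $X_W$ has at least $r$ independent entries, which suggests $\sigma^2\approx r$. This is false. A source that has just entered can be almost imitated by a combination of older ones, and the imitation improves with every additional generation of sources.

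\begin{theorem}\label{thm:exponent}
Fix $u/r\in(0,1)$ and $\eta\in(0,1)$, and let $D=k/u$. Let the amplitudes be i.i.d.\ $\mathcal N(0,1)$. There is a constant $C$, depending only on $u/r$ and $\eta$, with the following properties.
\begin{itemize}
\item[(a)] Let $r\geq C\log^3k$, $\ell=\lceil(1+\eta)k/(r-u)\rceil$ and $\Delta=\lceil\eta\ell\rceil$. Consider any $(k,u)$-trajectory whose pauses last at least $2\ell$ frames. With probability at least $1-Te^{-r/C}$, for every $A$ satisfying \eqref{eq:kappa}, all admissible noise and all $\ell\leq t\leq T-\ell+1$,
\begin{equation}\label{eq:upper}
d\big(\hat V(t),V(t)\big)\leq C\kappa\,\epsilon\sqrt{D^{\alpha+\eta}/r}
\end{equation}
whenever the right side is less than one.
\item[(b)] Consider the sliding trajectory, any $m$, and any $A$ satisfying \eqref{eq:kappa} for windows of two frames. Let $D<t<T$ and $0<\beta<1$. With probability at least $1-\beta$, for every sufficiently small $\epsilon>0$ there is a pair $(A',X')$ with the same supports such that $\|[A'X'(s)-AX(s)]_{s\leq T}\|\leq\epsilon$ and
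\begin{equation}\label{eq:lower}
d\big(V'(t),V(t)\big)\geq \frac{\sqrt\beta}{C\kappa^2}\,\epsilon\sqrt{D^{\alpha}/r}.
\end{equation}
Moreover, $(A',X')\to(A,X)$ as $\epsilon\to0$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~E.
\end{IEEEproof}

In (b), the same observation is compatible with both pairs. Every tracker therefore errs on one of them by at least half the right side of \eqref{eq:lower}, and the exponent $\alpha$ is exact. In (a), condition \eqref{eq:kappa} involves at most $k+(1+\eta)\ell u$ columns, which is at most $((1+\eta)^2+o(1))m_*$ as $D\to\infty$. One algorithm thus approaches the optimal number of sensors and the optimal noise exponent together.

\section{Numerical Examples}
\label{sec:examples}

We evaluate the formulas for the parameters $m=40$ and $r=9$ used in \cite{Kim2011}; no simulation is involved. By Theorems~\ref{thm:track} and \ref{thm:converse}, the sparsity levels below are the largest for which noiseless blind tracking can be guaranteed.
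\begin{center}
\begin{tabular}{l|cccc}
changes per frame $u$ & 4 & 6 & 7 & 8\\ \hline
largest sparsity $k$ & 24 & 16 & 13 & 11\\
delay $L-1$ in frames & 3 & 3 & 2 & 2\\
$\alpha=u/(r-u)$ & $4/5$ & $2$ & $7/2$ & $8$
\end{tabular}
\end{center}

The effect of $\alpha$ can be read from the exact formula \eqref{eq:product} in Appendix~E. It gives the expected energy of a new source that cannot be imitated by the other active sources. With $r=9$ and a lifetime of $D=10$ frames, the source has expected energy $9$ in its first frame. About $1.6$ of this remains when $u=4$, and about $0.0012$ when $u=8$.

\section{Conclusion}
\label{sec:conclusion}

Exact support tracking from multiple measurement vectors needs neither the sensing matrix nor an initial support. It needs fewer changes than snapshots and $k+u\lceil(k-u)/(r-u)\rceil$ sensors, and its sensitivity to noise is governed by the exponent $u/(r-u)$. Both converses concern the worst trajectory, so they leave room for improvements when sources recur often. The upper bound on the noise exponent was proved for Gaussian amplitudes and $r\geq C\log^3k$. Whether it holds for a bounded number of snapshots remains open.

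\section*{Appendix~A}

\begin{lemma}\label{lem:hall}
Consider a $(k,u)$-trajectory and a window $W$. For a proper subset $F\subset W$, at most $u|F|$ sources of $S(W)$ are inactive throughout $W\setminus F$. If $|W|\geq L$, then $X_W$ has full row rank for almost all amplitudes.
\end{lemma}
\begin{IEEEproof}
Split $F$ into maximal runs. Each run is preceded or followed by a frame of $W\setminus F$. In the first case, each of the sources in question that is active in the run enters at one of its frames. In the second case, each leaves just after one of its frames. A run of length $p$ therefore accounts for at most $up$ sources, which proves the first claim.

If $|W|\geq L$, then also $|S(W)|\leq k+(|W|-1)u\leq r|W|$. Hence any set of rows of $X_W$ whose active frames together form $F\subseteq W$ has at most $r|F|$ elements. By Hall's theorem, the rows can be matched to distinct columns through free entries. The corresponding maximal minor is a nonzero polynomial in the amplitudes, so it vanishes only on a null set.
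\end{IEEEproof}

\begin{lemma}\label{lem:chain}
Let $S_1,\dots,S_h$ be index sets such that each $A_{S_i\cup S_{i+1}}$ has independent columns. Put $U_i=R(A_{S_i})$ and $U=R(A_{S_1\cap\dots\cap S_h})$. Then $\bigcap_iU_i=U$. If the singular values of each $A_{S_i\cup S_{i+1}}$ lie in $[1,\kappa]$, then for every $\yb$,
\begin{equation}\label{eq:chain}
\|(I-P_U)\yb\|\leq3\kappa\sum_{i=1}^h\|(I-P_{U_i})\yb\| .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $P_{U_i}\yb=A\cb_i$ with $\cb_i$ supported on $S_i$, and let $d_i=\|(I-P_{U_i})\yb\|$. Then $\|A(\cb_i-\cb_{i+1})\|\leq d_i+d_{i+1}$. If all $d_i$ vanish, independence shows that all $\cb_i$ coincide, so $\yb\in U$. The reverse inclusion is clear.

For \eqref{eq:chain}, let $\cb$ be the part of $\cb_1$ outside $\bigcap_iS_i$. Each coordinate outside this intersection vanishes in some $\cb_i$. Hence $|\cb|\leq\sum_{i<h}|\cb_i-\cb_{i+1}|$ coordinatewise, and $\|\cb\|\leq2\sum_id_i$. Since $A(\cb_1-\cb)\in U$, the left side of \eqref{eq:chain} is at most $d_1+\kappa\|\cb\|$.
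\end{IEEEproof}

Only consecutive unions have to be independent in Lemma~\ref{lem:chain}. The union of all the sets may have more than $m$ elements, and this is what allows $m=m_*$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:track}]
At most $k+uL=m_*$ sources are active within $L+1$ frames. By Lemma~\ref{lem:hall}, for almost all amplitudes $R(B_W)=R(A_{S(W)})$ for every window of length $L$. Two consecutive windows cover $L+1$ frames, so Lemma~\ref{lem:chain} shows that $\hat V(t)$ is spanned by the columns in $\bigcap_{W\ni t}S(W)$.

A source is missing from this intersection exactly when $t$ lies in a run of at least $L$ of its inactive frames. An inactive run that contains an interior $t$ and reaches frame $1$ or $T$ has at least this length. Hence the intersection is $\bar S(t)$.

The sets $\bar S(t)$ and $\bar S(t+1)$ lie in a common $S(W)$, because $L\geq2$. A second application of Lemma~\ref{lem:chain} gives
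\begin{equation}\label{eq:persist}
\hat V(s)\cap\dots\cap\hat V(t)=R\big(A_{\bar S(s)\cap\dots\cap\bar S(t)}\big).
\end{equation}
This proves the formula for $\mu$, and \eqref{eq:barcode} follows by inclusion and exclusion.
\end{IEEEproof}

\section*{Appendix~B}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
(a) Fix $A$ with columns in general position, and fix any amplitudes. We construct a smooth curve of parameters that preserves all the data but moves one of the subspaces $V(t)$, $t\in J$.

\emph{Step 1: the dual sequence.} Append $m$ auxiliary columns at each end of the list $\ab_1,\dots,\ab_n$, preserving general position. Let $\wb_i$ be a unit normal to the hyperplane spanned by $\ab_i,\dots,\ab_{i+m-2}$. Let $i,i'$ range over $m-1$ consecutive indices. The matrix $(\wb_i^T\ab_{i'+m-1})$ vanishes for $i'<i$ and has nonzero diagonal. Hence any $m-1$ consecutive normals are independent, and $\ab_j$ spans the orthogonal complement of $\wb_{j-m+2},\dots,\wb_j$. This is the classical projective duality of polygons.

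The set $K(t)=\{i:S(t)\subseteq[i,i+m-2]\}$ consists of $m-k$ consecutive integers. Therefore $\{\wb_i:i\in K(t)\}$ is a basis of $V(t)^\perp$.

\emph{Step 2: a normal that the data do not determine.} Write $J=\{s,\dots,s+p-1\}$. Put $i_0=(s-2)u+2$ if $m-k\geq u$, and $i_0=(s-1)u+1$ otherwise. The condition $i_0\in K(t)$ reads
$$i_0\leq(t-1)u+1,\qquad (t-1)u+k\leq i_0+m-2,$$
and in both cases it is equivalent to $t\in J$. In particular, the $k+(p-1)u$ columns in $S(J)$ are independent.

We claim that $pr<k+(p-1)u$. For $u\geq r$ this follows from $r<k$. For $u<r$ and $m<m_*$ it follows from $p\leq L-1<(k-u)/(r-u)$. Thus $R(B_J)$ is a proper subspace of $\sum_{t\in J}V(t)$. Choose $\vb\perp R(B_J)$ and $t_0\in J$ with $P_{V(t_0)}\vb\neq0$.

\emph{Step 3: the deformation.} Put $\wb_{i_0}(c)=\wb_{i_0}+c\vb$ and $\wb_i(c)=\wb_i$ for $i\neq i_0$. Let $\ab_j(c)$ be the projection of $\ab_j$ on the orthogonal complement of $\wb_{j-m+2}(c),\dots,\wb_j(c)$. For small $c$ this is smooth, and $\ab_j(0)=\ab_j$.

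If $j\in S(t)$ and $i\in K(t)$, then $\ab_j(c)\perp\wb_i(c)$. By counting dimensions, for small $c$,
$$V(t,c):={\rm span}\{\ab_j(c):j\in S(t)\}=\{\wb_i(c):i\in K(t)\}^\perp .$$
This space contains $R(B(t))$ for every $t$, since $\vb\perp R(B(t))$ whenever $i_0\in K(t)$. The amplitudes $A_{S(t)}(c)^\dagger B(t)$ are thus smooth in $c$ and reproduce the data exactly. On the other hand, differentiating $P_{V(t_0,c)}\wb_{i_0}(c)=0$ gives
$$\Big(\frac{d}{dc}P_{V(t_0,c)}\Big|_{c=0}\Big)\wb_{i_0}=-P_{V(t_0)}\vb\neq0 .$$

\emph{Step 4: the success set is null.} Let $\Phi$ be the polynomial map from $A$ and the amplitudes to the data. The parameters where $A$ is in general position and $d\Phi$ has maximal rank form an open set of full measure. Near any such point, the constant rank theorem gives coordinates $(y,z)$ in which $\Phi$ depends only on $y$ and the $z$-directions span $\ker d\Phi$.

By Step 3, some entry of $P_{V(t_0)}$ has a nonzero derivative in some coordinate of $z$, and this persists on a small box. Along each line in that coordinate direction, the data are constant and the entry is strictly monotone. A function of the data is therefore correct at no more than one point of the line. By Fubini's theorem it is correct on a null subset of the box, and countably many boxes cover the open set.

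(b) Give $A$ and the amplitudes i.i.d.\ Gaussian entries, which does not change the null sets. Almost surely, the rows of each $X(t)$ that belong to previously unused sources have rank $r$. The linear map $A\mapsto(B(1),\dots,B(T))$ is then onto, because the new columns can be chosen frame by frame to produce any $B(t)$. Conditionally on the amplitudes, the data are thus a nondegenerate Gaussian vector. For both trajectories, the law of the data has the same null sets as Lebesgue measure, and the claim follows.
\end{IEEEproof}

\section*{Appendix~C}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:calibrate}]
By the independence hypothesis, every subspace formed for frame $t$ is spanned by a subset of the columns in $\bar S(t)$. Sums, intersections and inclusions of these subspaces correspond to the same relations between index sets.

Consider one refinement, with $F=R(A_H)$ and final value $U=R(A_J)$. By construction $J\not\subseteq H$. Take any $j\in J\setminus H$. For each $s$ with $j\in\bar S(s)$, the intersection tested at step $s$ contained $\ab_j\notin F$ and was accepted. Hence $J\subseteq C_j$. Conversely, $J$ is an intersection of sets $\bar S(s)$ that contain $j$, so $J=C_j$.

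Call two sources equivalent if they belong to the same interior sets $\bar S(s)$. Any $i,j\in J\setminus H$ satisfy $C_i=C_j$ and are therefore equivalent. Both $J$ and $H$ are unions of equivalence classes, so $J\setminus H$ is exactly one class. Its size is $\dim(F+U)-\dim F$, and its frames are the $s$ with $U\subseteq\hat V(s)$. Each refinement enlarges $F$, and every class in $\bar S(t)$ is eventually output. This proves the first claim.

If $C_j=\{j\}$ for all $j$, the outputs are the lines spanned by the $\ab_j$. Then $X(t)$ is the unique solution of $B(t)=AX(t)$ supported on $\bar S(t)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:samples}]
Here $u=1$, $L=(k-1)/(r-1)=m-k$ and $m_*=m$. Every pause lasts $n-k\geq L$ frames. Take $T=n+k+2L-3\leq n+2m$. There are $n+k-1$ interior frames, which contain $n$ windows of $k$ frames. Exactly one source is active throughout each such window, and each source occurs once in this way. By \eqref{eq:persist}, the corresponding intersections are the $n$ lines spanned by the columns of $A$. The number of snapshots is $rT$.
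\end{IEEEproof}

\section*{Appendix~D}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:noise}]
We use a standard perturbation fact. Let the nonzero singular values of $G$ be at least $\gamma$, let $\|\hat G-G\|\leq e$, and let $e\leq\tau<\gamma-e$. Let $\hat P$ project on the left singular vectors of $\hat G$ with singular value greater than $\tau$. By Weyl's inequality, $\hat P$ has the rank of $G$ and $\|(I-\hat P)\hat G\|\leq e$. Since the ranks agree,
\begin{equation}\label{eq:perturb}
\|\hat P-P_{R(G)}\|=\|(I-\hat P)GG^\dagger\|\leq2e/\gamma .
\end{equation}

By \eqref{eq:kappa}, $B_{W_i}$ has range $U_i=R(A_{S(W_i)})$ and nonzero singular values at least $\sigma$. Hence \eqref{eq:perturb} gives $\|\hat P_i-P_{U_i}\|\leq2\epsilon/\sigma$.

Now put $G=[I-P_{U_1},\dots,I-P_{U_h}]$ and $\hat G=[I-\hat P_1,\dots,I-\hat P_h]$. Then $\|\hat G-G\|\leq e:=2\sqrt h\,\epsilon/\sigma$. By Lemma~\ref{lem:chain} and the Cauchy--Schwarz inequality, $R(G)^\perp=R(A_{S^\circ(t)})$ and the nonzero singular values of $G$ are at least $\gamma=1/(3\kappa\sqrt h)$.

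The hypothesis of the theorem says that $e<\gamma/2$. Since $\hat G\hat G^T=\sum_i(I-\hat P_i)$, the algorithm returns the orthogonal complement of the range of $\hat P$ for $\tau=\gamma/2$. Thus \eqref{eq:perturb} gives \eqref{eq:error}.
\end{IEEEproof}

\section*{Appendix~E}

For the upper bound, we rescale $X_W$ so that its variances sum to $r$ in every row and to less than $r$ in every column. This is a variant of Sinkhorn scaling \cite{Sinkhorn1964}. The main point is a sharp bound on the scaling factors, valid for every system of intervals with few endpoints per frame. For weights $q_t$ we write $q(I)=\sum_{t\in I}q_t$.

\begin{lemma}\label{lem:weights}
Let $(I_j)$ be a family of nonempty intervals in $\{1,\dots,\ell\}$. Suppose that at most $k$ contain any given point, at most $u$ start at each $t\geq2$, and at most $u$ end at each $t\leq\ell-1$. Let $\ell(\rho-u)\geq(1+\eta/2)k$ and $u/\rho<\theta<1$. Then there are weights such that, for all $t$,
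$$c\,\ell^{-\theta/(1-\theta)}\leq q_t\leq1,\qquad \lambda_t:=\sum_{j:\,t\in I_j}\frac{q_t}{q(I_j)}\leq\rho ,$$
where $c>0$ depends only on $u/\rho$, $\theta$ and $\eta$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: choice of the weights.} We maximize
$$f(q)=\rho\sum_t\log q_t-\sum_j\log q(I_j)\qquad\text{over }q\in(0,1]^\ell .$$
As in Lemma~\ref{lem:hall}, a proper subset $F$ of the frames contains at most $u|F|$ intervals. The total number of intervals is at most $k+u\ell\leq\rho\ell-\eta k/2$. So there is $\rho_0<\rho$ such that every $F$ contains at most $\rho_0|F|$ intervals.

Put $z_t=-\log q_t$ and $F_y=\{t:z_t>y\}$. Then
$$-\sum_j\log q(I_j)\leq\sum_j\min_{t\in I_j}z_t=\int_0^\infty|\{j:I_j\subseteq F_y\}|\,dy\leq\rho_0\sum_tz_t .$$
Thus $f\leq-(\rho-\rho_0)\sum_tz_t$, and the maximum is attained. At a maximizer, $q_t\,\partial f/\partial q_t=\rho-\lambda_t$ is nonnegative, and it vanishes when $q_t<1$.

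Let $M=\sum_tq_t\leq\ell$. Since $\sum_t\lambda_t$ is the number of intervals, at most $(k+u\ell)/\rho$ weights are smaller than one. Hence
\begin{equation}\label{eq:mass}
k\leq2\rho M/\eta .
\end{equation}
Moreover, $\rho\leq\lambda_t+\rho q_t$ for every $t$. For $\psi\geq0$, define the average $\bar\psi(I)=\sum_{t\in I}q_t\psi_t/q(I)$. Multiplying the last inequality by $\psi_t$ and summing gives
\begin{equation}\label{eq:test}
\rho\sum_t\psi_t\leq\rho\sum_tq_t\psi_t+\sum_j\bar\psi(I_j).
\end{equation}

\emph{Step 2: test functions.} Fix a frame $s$. Let $Q_t$ be the total weight of the frames between $s$ and $t$, both included, and put
$$\psi^s_t=\frac{Q_t^\theta-(Q_t-q_t)^\theta}{q_t},\qquad \Psi_s=\sum_t\psi^s_t .$$
Then $\psi^s_s=q_s^{\theta-1}$. By concavity of $y^\theta$, we have $\psi^s_t\geq\theta Q_t^{\theta-1}$, and $\psi^s_t$ decreases as $t$ moves away from $s$.

The sums of $q_t\psi^s_t$ telescope. For $s\leq b\leq e$ this gives
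\begin{equation}\label{eq:oneside}
\bar\psi^s([b,e])\leq\bar\psi^s([s,e])=Q_e^{\theta-1}\leq\psi^s_e/\theta ,
\end{equation}
and symmetrically $\bar\psi^s([b,e])\leq Q_b^{\theta-1}\leq\psi^s_b/\theta$ for $b\leq e\leq s$. For $b<s<e$,
\begin{equation}\label{eq:twoside}
\bar\psi^s([b,e])\leq\frac{Q_b^\theta+Q_e^\theta}{q([b,e])}\leq Q_b^{\theta-1}+Q_e^{\theta-1}\leq\frac{\psi^s_b+\psi^s_e}{\theta}.
\end{equation}
In the one-sided cases the relevant $Q$ is at least $q([b,e])$. In the two-sided case $Q_b$ and $Q_e$ are at most $q([b,e])$. Hence every interval $I$ also satisfies
\begin{equation}\label{eq:any}
\bar\psi^s(I)\leq2q(I)^{\theta-1},\qquad\text{and in particular}\quad\sum_tq_t\psi^s_t\leq2M^\theta .
\end{equation}

\emph{Step 3: the ends of the window.} Take $s=1$. By \eqref{eq:oneside}, the intervals that end before $\ell$ contribute at most $(u/\theta)\Psi_1$ to \eqref{eq:test}. At most $k$ intervals end at $\ell$, and each contributes at most $M^{\theta-1}$. So
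$$(\rho-u/\theta)\Psi_1\leq\rho M^\theta+kM^{\theta-1}.$$
By \eqref{eq:mass}, $\Psi_1\leq C_1M^\theta$. By symmetry, $\Psi_\ell\leq C_1M^\theta$. Here and below the constants depend only on $u/\rho$, $\theta$ and $\eta$.

\emph{Step 4: an arbitrary frame.} First consider the intervals that contain neither $1$ nor $\ell$. Using \eqref{eq:oneside} and \eqref{eq:twoside}, we charge a frame $e\geq s$ only for intervals ending at $e$, and a frame $b<s$ only for intervals starting at $b$. Their total contribution to \eqref{eq:test} is at most $(u/\theta)\Psi_s$.

By \eqref{eq:any}, an interval $[1,e]$ with $e<\ell$ contributes at most $2q([1,e])^{\theta-1}\leq2\psi^1_e/\theta$. There are at most $u$ such intervals for each $e$. The intervals $[b,\ell]$ with $b>1$ are treated symmetrically. Finally, at most $k$ intervals cover the whole window, and each contributes at most $2M^{\theta-1}$. Therefore
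$$(\rho-u/\theta)\Psi_s\leq2\rho M^\theta+2kM^{\theta-1}+\frac{2u}{\theta}(\Psi_1+\Psi_\ell).$$
By \eqref{eq:mass} and Step 3, $q_s^{\theta-1}\leq\Psi_s\leq C_2M^\theta\leq C_2\ell^\theta$. This is the claimed lower bound on $q_s$.
\end{IEEEproof}

We also use the following special case of the smallest singular value bound of Bandeira, Boedihardjo and van Handel \cite[Section~3]{Bandeira2023}. Let $G$ be a $d\times d'$ matrix, $d\leq d'$, with independent centered Gaussian entries of variance at most one. Suppose that the variances sum to $r$ in every row and to at most $\rho\leq r$ in every column. Then, for a universal constant $C_0$ and all $z\geq0$, with probability at least $1-e^{-z^2}$,
\begin{equation}\label{eq:bbvh}
\sigma_{\min}(G)\geq\sqrt r-\sqrt\rho-C_0\big(r^{1/4}\log^{3/4}(d+d')+z\big).
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exponent}]
(a) Choose $\rho/r<1$ close to one and $\theta>u/\rho$ close to $u/r$, depending only on $u/r$ and $\eta$, such that
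$$(1+\eta)(\rho-u)\geq(1+\eta/2)(r-u),\qquad \frac{\theta}{1-\theta}\leq\alpha+\eta .$$
Fix a window $W$ of length $\ell$. By the assumption on pauses, the active frames in $W$ of each source $j\in S(W)$ form an interval $I_j$. Lemma~\ref{lem:weights} applies to these intervals.

Let $G$ be obtained from $X_W$ by multiplying row $j$ by $q(I_j)^{-1/2}$ and the $r$ columns of frame $t$ by $q_t^{1/2}$. Its nonzero entries have variances $q_t/q(I_j)\leq1$. These sum to $r$ in each row and to $\lambda_t\leq\rho$ in each column.

Since $\ell\leq3\alpha D$, both dimensions of $G$ are $O(k)$. Take $z$ to be a small multiple of $\sqrt r$ in \eqref{eq:bbvh}. For $r\geq C\log^3k$ we obtain $\sigma_{\min}(G)\geq c_1\sqrt r$ with probability at least $1-e^{-r/C}$. Because $q_t\leq1$, every vector $\gb$ then satisfies
$$\|\gb^TX_W\|^2\geq\sigma_{\min}(G)^2\sum_jg_j^2\,q(I_j)\geq c_2\,rD^{-\alpha-\eta}\|\gb\|^2 .$$
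A union bound over the windows gives $\sigma^2\geq c_2rD^{-\alpha-\eta}$. Finally, $h\leq2+1/\eta$ and $S^\circ(t)=S(t)$, so Theorem~\ref{thm:noise} gives \eqref{eq:upper}.

(b) Put $D_0=\lfloor D\rfloor$. For $p=1,\dots,D_0$, the set $S(t)$ contains the $u$ sources that entered at frame $t-p+1$. List the rows of these sources, restricted to frames $1,\dots,t$, as $\xb_1,\dots,\xb_{uD_0}$, with the youngest first. The row $\xb_i$ is standard Gaussian on the last $r\lceil i/u\rceil$ coordinates and is zero elsewhere.

We use a recursion of the kind known for random triangular matrices \cite{Viswanath1998}. Let $\yb_i$ be the component of $\xb_1$ orthogonal to $\xb_2,\dots,\xb_i$, and let $p=\lceil(i+1)/u\rceil$. Within the last $pr$ coordinates, the orthogonal complement of $\xb_2,\dots,\xb_i$ contains $\yb_i$ and almost surely has dimension $pr-i+1$. Given the earlier rows, the projection of $\xb_{i+1}$ on this complement has a uniformly distributed direction. Hence
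$$\mathbb E\|\yb_{i+1}\|^2=\frac{pr-i}{pr-i+1}\,\mathbb E\|\yb_i\|^2 .$$
Starting from $\mathbb E\|\yb_1\|^2=r$, the product telescopes for each value of $p$, and
\begin{equation}\label{eq:product}
\mathbb E\|\yb_{uD_0}\|^2=(r-u+1)\prod_{p=2}^{D_0}\frac{p(r-u)+1}{p(r-u)+u+1}\leq r\prod_{p=2}^{D_0}\Big(1+\frac{\alpha}{p+1}\Big)^{-1}\leq C_3\,rD^{-\alpha}.
\end{equation}
The vector $\yb_{uD_0}$ is a combination of the rows in which $\xb_1$ has coefficient one. By Markov's inequality, with probability at least $1-\beta$ there is thus a unit vector $\gb$, supported on $S(t)$, with
$$\big\|\gb^T[X(1),\dots,X(t)]\big\|\leq\sigma_0:=\sqrt{C_3\,rD^{-\alpha}/\beta}.$$

Choose $j\in S(t+1)\setminus S(t)$, and let $c=\epsilon/(\kappa\sigma_0)\leq1$. With ${\mathbf e}_j$ the $j$-th coordinate vector, define
$$A'=A-c\,\ab_j\gb^T,\qquad X'(s)=\begin{cases}X(s),&s\leq t,\\ X(s)+c\,{\mathbf e}_j\gb^TX(s),&s>t.\end{cases}$$
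In the sliding trajectory, $j$ is active at every $s>t$ at which some source of $S(t)$ is active. So the supports are unchanged for small $c$.

Since $g_j=0$, we have $A'X'(s)=AX(s)$ for $s>t$. Over the frames $s\leq t$, the data change by $-c\,\ab_j\gb^T[X(1),\dots,X(t)]$, which has norm at most $c\kappa\sigma_0=\epsilon$.

The space $V'(t)$ contains $A'\gb=A\gb-c\,\ab_j$. By \eqref{eq:kappa} for the frames $t$ and $t+1$, this vector has norm at most $\sqrt2\kappa$ and lies at distance at least $c$ from $V(t)$. Therefore
$$d\big(V'(t),V(t)\big)\geq\frac{c}{\sqrt2\kappa}=\frac{\epsilon}{\sqrt2\kappa^2\sigma_0},$$
which is \eqref{eq:lower}.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Vaswani2010}
N.~Vaswani and W.~Lu, ``Modified-CS: modifying compressive sensing for problems with partially known support,'' {\em IEEE Trans. Signal Process.}, vol.~58, no.~9, 2010.

\bibitem{Vaswani2016}
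N.~Vaswani and J.~Zhan, ``Recursive recovery of sparse signal sequences from compressive measurements: a review,'' arXiv:1602.04518, 2016.

\bibitem{Ziniel2013}
J.~Ziniel and P.~Schniter, ``Dynamic compressive sensing of time-varying signals via approximate message passing,'' {\em IEEE Trans. Signal Process.}, vol.~61, no.~21, 2013.

\bibitem{Kim2011}
J.~M. Kim, O.~K. Lee, and J.~C. Ye, ``Exact dynamic support tracking with multiple measurement vectors using compressive MUSIC,'' arXiv:1110.0378, 2011.

\bibitem{Kim2012}
J.~M. Kim, O.~K. Lee, and J.~C. Ye, ``Compressive MUSIC: revisiting the link between compressive sensing and array signal processing,'' {\em IEEE Trans. Inf. Theory}, vol.~58, no.~1, 2012.

\bibitem{Balzano2018}
L.~Balzano, Y.~Chi, and Y.~M. Lu, ``Streaming PCA and subspace tracking: the missing data case,'' {\em Proc. IEEE}, vol.~106, no.~8, 2018.

\bibitem{Narayanamurthy2019}
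P.~Narayanamurthy and N.~Vaswani, ``Provable dynamic robust PCA or robust subspace tracking,'' {\em IEEE Trans. Inf. Theory}, vol.~65, no.~3, 2019.

\bibitem{Georgiev2005}
P.~Georgiev, F.~Theis, and A.~Cichocki, ``Sparse component analysis and blind source separation of underdetermined mixtures,'' {\em IEEE Trans. Neural Netw.}, vol.~16, no.~4, 2005.

\bibitem{Aharon2006}
M.~Aharon, M.~Elad, and A.~M. Bruckstein, ``On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them,'' {\em Linear Algebra Appl.}, vol.~416, 2006.

\bibitem{Hillar2015}
C.~J. Hillar and F.~T. Sommer, ``When can dictionary learning uniquely recover sparse data from subsamples?'' {\em IEEE Trans. Inf. Theory}, vol.~61, no.~11, 2015.

\bibitem{Awasthi2018}
P.~Awasthi and A.~Vijayaraghavan, ``Towards learning sparsely used dictionaries with arbitrary supports,'' arXiv:1804.08603, 2018.

\bibitem{Novikov2022}
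A.~Novikov and S.~White, ``Dictionary learning for the almost-linear sparsity regime,'' arXiv:2210.10855, 2022.

\bibitem{Schmidt1986}
R.~Schmidt, ``Multiple emitter location and signal parameter estimation,'' {\em IEEE Trans. Antennas Propag.}, vol.~34, no.~3, 1986.

\bibitem{Feng1997}
P.~Feng, {\em Universal minimum-rate sampling and spectrum-blind reconstruction for multiband signals}, Ph.D. dissertation, University of Illinois, Urbana-Champaign, 1997.

\bibitem{Lee2012}
K.~Lee, Y.~Bresler, and M.~Junge, ``Subspace methods for joint sparse recovery,'' {\em IEEE Trans. Inf. Theory}, vol.~58, no.~6, 2012.

\bibitem{Zhou2017}
M.~Zhou and A.-J. van der Veen, ``Blind separation of partially overlapping data packets,'' {\em Digital Signal Processing}, vol.~68, 2017.

\bibitem{Carlsson2010}
G.~Carlsson and V.~de Silva, ``Zigzag persistence,'' {\em Found. Comput. Math.}, vol.~10, 2010.

\bibitem{Hardt2013}
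M.~Hardt and A.~Moitra, ``Algorithms and hardness for robust subspace recovery,'' in {\em Proc. Conference on Learning Theory (COLT)}, 2013.

\bibitem{Sinkhorn1964}
R.~Sinkhorn, ``A relationship between arbitrary positive matrices and doubly stochastic matrices,'' {\em Ann. Math. Statist.}, vol.~35, 1964.

\bibitem{Bandeira2023}
A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel, ``Matrix concentration inequalities and free probability,'' {\em Invent. Math.}, vol.~234, 2023.

\bibitem{Viswanath1998}
D.~Viswanath and L.~N. Trefethen, ``Condition numbers of random triangular matrices,'' {\em SIAM J. Matrix Anal. Appl.}, vol.~19, no.~2, 1998.

\end{thebibliography}

\end{document}
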